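# Feature-Budgeted Random Forests Beyond the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction when every feature of a test point must be paid for. Guarantees for budgeted random forests concern a single tree evaluated on its own training examples. We ask for accuracy on a whole neighborhood of each example, and we compete with every randomized adaptive acquisition strategy. The neighborhoods may be arbitrary balls or halfspaces of an additive score. For $n$ examples, $m$ features and integer scores at most $W$, we give a polynomial-time forest with error $\delta$ whose cost is within $O(\log(nmW/\delta))$ of the cheapest forest with error $1/3$ on the *same* neighborhoods. No gap between the neighborhoods is needed. The logarithmic factor is necessary for $\delta=1/(3n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The method extends to noisy labels and average budgets, where it gives a bound on test error.

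## 1 Introduction

In medical diagnosis and web search, measuring a feature often costs more than evaluating the classifier. The goal is then low error on new examples under a budget on acquisition cost. Nan, Wang and Saligrama (2015) proposed a random forest for this purpose. They grow each tree by greedy minimax splits, and prove that its max-cost on its $n$ training examples is within $O(\log n)$ of the best tree.

That guarantee leaves two questions open. First, it gives no accuracy on a test point that differs from every training example. A single cheap continuous feature can separate a training set while carrying no information about the label. Second, it gives no reason to use a forest, since additional trees only add cost.

The two questions are connected. Once a classifier must be correct near each example, a random tree can cost $1$ where every fixed tree costs $\Omega(m)$ (Section 2.4). The appropriate benchmark is therefore the best *distribution* over trees. This is a randomized query problem with exponentially many inputs.

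We show that this benchmark can be approximated in polynomial time.

- Suppose some forest of trees of cost $B$ has loss at most $e_i$ throughout the neighborhood of example $i$, for every $i$. We match all these losses up to any additive constant at cost $O(B\log(nmW/\delta))$, with probability $1-\delta$ (Theorem 2.6 and Corollary 2.7).
- If the data distribution is mostly covered by $N$ sets of diameter $r$, we match the best $r$-robust error at *average* budget $B$ up to any additive constant, on test data. The sample size is linear in $N$ and the cost overhead is logarithmic in $N$ (Theorem 2.8).

Our splits are again minimax, but the worst case ranges over test points and the split is randomized. The main new ingredient is an impurity that we call the *spread*. It allows us to round a fractional relaxation of the neighborhoods without enlarging them.

**Related Work:** Logarithmic approximations are known for deterministic trees on an explicit list of inputs, for both worst-case and expected cost (Cicalese et al., 2014; Navidi et al., 2016; Szyfelbein, 2026). Guillory and Bilmes (2011) allow adversarial noise and compete with deterministic strategies. Andoni and Beaglehole (2022) choose distributions over coordinate splits by solving a game, in order to adapt hashing to a data set.

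The closest result is the active learner of Price and Zhou (2023). In our language it has binary features and unit costs, and it returns a training example near the test point. It is logarithmically competitive with randomized algorithms. However, it needs a large constant gap between the noise radius and the permitted error, and its benchmark has rescaled parameters. We allow arbitrary labels, losses, costs and additive scores, and our neighborhoods may touch or overlap.

Choosing an observation and a weight update together by a minimax argument is the exploration-by-optimization method of Lattimore and Szepesvári (2020). Chen and Rakhlin (2025) extend it to constrained adversaries, using the Hellinger analysis of Foster et al. (2021). The weight part of our algorithm follows this line and the robust tests of Birgé (1983). Those models draw and pay for every observation afresh. Our test point is fixed and each feature is paid for once, so information alone can misjudge the optimal cost by a factor of $m$. The spread closes this gap.

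## 2 Robust Feature-Budgeted Random Forest

Feature $t\in[m]$ takes values in an explicitly listed finite set $V_t$ and costs $c(t)>0$. Let $X=\prod_tV_t$. Labels lie in a finite set $Y$, and the loss $L$ takes values in $[0,1]$. All numerical inputs are rational.

The cost $C(D,q)$ of a tree $D$ on $q\in X$ is the total cost of the distinct features on its path. A *forest* $f$ is a probability distribution over trees, and it predicts by drawing one tree independently of the test point. It has *max-cost* at most $B$ if each of its trees costs at most $B$ on every input. This covers every randomized adaptive strategy. In particular, the majority vote of several trees is itself a tree.

Each training example $(x_i,y_i)$, $i\in[n]$, has a *neighborhood* containing $x_i$:

$$U_i=\Big\{q\in X:\ \sum_t\phi_{it}(q_t)\le r_i\Big\},\qquad \phi_{it}:V_t\to\{0,\dots,W\},\quad r_i\in\mathbb Z,\quad W\ge1. \tag{1}$$

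Examples include weighted Hamming balls, $\ell_p$ balls on a grid, boxes and halfspaces. Write $L_i(y)=L(y_i,y)$, extended linearly to distributions over labels, and let

$$\mathrm{err}_i(f)=\max_{q\in U_i}\ \mathbb E_{D\sim f}\,L_i(D(q)).$$

Given a budget $B$ and targets $e\in[0,1]^n$, we seek a cheap forest that nearly meets the targets. They may be unattainable. For a tolerance $\eta$, call a distribution $\pi$ on $[n]$ a *certificate* if

$$\sum_i\pi_i\,\mathrm{err}_i(f)\ \ge\ \pi\cdot e+\eta\quad\text{for every forest $f$ of max-cost at most $B$.} \tag{2}$$

### 2.1 Our Algorithm

**During Prediction:** The subroutine MinimaxTree grows only the path followed by the test point. Fixing its random bits gives a tree, so it defines a forest. For $\eta,\delta\in(0,\frac12]$ it uses the parameters

$$K=\lceil\ln(2/\eta)\rceil,\quad \Gamma=64K,\quad J=\lceil\log_2(KmW)\rceil,\quad \lambda_k=K2^{-k}\ \ (0\le k\le J),$$

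$$\kappa=\frac{\eta^2}{3600B},\quad \Lambda=\lceil\ln(2n/\delta)\rceil+\Gamma J+3,\quad Q=\lceil\Lambda/\eta\rceil,\quad T=2m+Q+1 .$$

Its state contains a positive probability vector $w$ on the examples, vote totals $u_y$, and a set $M$ of *open* features. It also records the total probability $z_t$ with which it has probed feature $t$. When $z_t$ reaches $1$, the feature is acquired and closed. This is the usual rent-or-buy rule.

Finally, each example $i$ has a nonnegative array $\gamma=\gamma^i$ satisfying

$$\sum_{k}\gamma_k=1,\qquad \sum_{a\in V_t}\gamma_{kta}\le\gamma_k,\qquad \sum_{k,a}\gamma_{kta}=1-\frac{z_t}2\qquad(0\le k\le J,\ t\in M). \tag{3}$$

With $\rho(s)=s^2/(1+|s|)$, the *spread* of example $i$ is

$$\Psi_i(q)=\Gamma\sum_kk\gamma_k+\sum_{k,\ t\in M,\ a\in V_t}\gamma_{kta}\,\rho\big(\lambda_k(\phi_{it}(q_t)-\phi_{it}(a))\big)\ \ge 0 .$$

The array is a mixture of guesses $a$ for the open features and of scales $k$ for the error of those guesses. The spread is small when the guesses predict the terms in (1) at a fine scale.

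There are two kinds of *move*.

- A *vote* names a label $y$ and leaves the arrays unchanged.
- A *probe* names a feature $t\in M$ with $c(t)\le B$, a positive probability vector $w^v$ for each $v\in V_t$, and new arrays satisfying (3) with $z_t+1$ in place of $z_t$. Let $\Psi_i'$ be the new spreads.

The *risk* of a move at the pair $(i,q)$ is

$$R(\text{vote};i,q)=L_i(y)-e_i-2\eta,$$

$$R(\text{probe};i,q)=\kappa c(t)+\Big(\frac{w_i}{w_i^{q_t}}-1\Big)+\Psi_i'(q)-\Psi_i(q). \tag{4}$$

A product distribution $\nu$ on $X$ is *allowed for $i$* if it gives each closed feature its observed value and $\mathbb E_\nu\sum_t\phi_{it}(q_t)\le r_i$. A *belief* $b$ consists of a distribution $\pi$ on $[n]$ and an allowed $\nu^i$ for each $i$ with $\pi_i>0$. Let $R(\text{move};b)$ be the expected risk when $i\sim\pi$ and $q\sim\nu^i$.

In the coordinates $b_{itv}=\pi_i\nu^i_t(v)$, the beliefs form a polytope with polynomially many constraints. For fixed $i$, each risk is a sum of functions of single features. Hence $R(\text{move};b)$ is linear in $b$.

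**During Training:** If targets are given, no training is needed. Otherwise RobustRF learns them from unlabeled validation points, and prediction uses MinimaxTree$(q;B/\epsilon,\hat e,\epsilon,\epsilon)$ with the learned $\hat e$. The predicted label is drawn from the returned vote, and is arbitrary if a certificate is returned.

---

**Algorithm 1: RobustRF**$(B,\epsilon)$

1. Set $\mathcal C\leftarrow[0,1]^n$.
2. For each validation point $q$:
   - Let $e$ minimize $\Phi(e)=\frac1n\sum_i(e_i+\epsilon e_i^2)$ over $\mathcal C$. Round it up to multiples of $\epsilon$ to get $\hat e$.
   - Run MinimaxTree$(q;B/\epsilon,\hat e,\epsilon,\epsilon)$. If it returns a certificate $\pi$, intersect $\mathcal C$ with $\{e':\pi\cdot e'\ge\pi\cdot\hat e+\epsilon\}$.
3. Return the $\hat e$ of a uniformly random iteration.

**Subroutine: MinimaxTree**$(q;B,e,\eta,\delta)$

1. Set $M=[m]$, $z=0$, $u=0$, and $w$ uniform. Set $\gamma^i_J=\gamma^i_{J,t,x_{it}}=1$ for all $i,t$, and all other entries to $0$.
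2. While $\sum_yu_y<Q$:
   - (a) If no belief exists, return an arbitrary vote.
   - (b) Find a distribution $p$ on moves with $\mathbb E_pR(\text{move};b)\le2/T$ for all beliefs $b$, or find a certificate and return it.
   - (c) Add to each $u_y$ the $p$-probability of voting $y$, and to each $z_t$ the $p$-probability of probing $t$. Replace each array by its $p$-average.
   - (d) Draw a move from $p$. If it probes $t$, acquire $q_t$ and set $w\leftarrow w^{q_t}$.
   - (e) For each $t\in M$ with $z_t\ge1$, acquire $q_t$, remove $t$ from $M$, and delete its array entries.
3. Return the vote $\bar u=u/\sum_yu_y$.

If an acquisition would raise the total cost above $16Q/\kappa$, return an arbitrary vote instead.

---

The constraints (3) are linear, so every round preserves them. Each round adds exactly $1$ to $\sum_yu_y+\sum_tz_t$. Since $z_t<2$ and $\sum_yu_y<Q+1$ throughout, there are at most $T$ rounds.

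### 2.2 Bounding the Cost of the Forest

Let $H^2(\mu,\nu)=1-\sum_v\sqrt{\mu(v)\nu(v)}$. The Hellinger distance $H$ is a metric, and total variation distance is at most $\sqrt2H$. The function $\rho$ is even and convex, with $\rho(s)\le|s|$ and $\rho(2s)\le4\rho(s)$. Consequently

$$\rho(s+s')\le2\rho(s)+2\rho(s'). \tag{5}$$

The first two lemmas are proved in the Appendix. The second is a form of the known subadditivity of Hellinger distance (see Foster et al., 2021).

**Lemma 2.1.** *Let $\nu$ be a distribution on a finite set, let $\xi$ be a real function with $\mathbb E_\nu\xi=0$, and put $\bar h=\mathbb E_\nu\rho(\xi)$. There is a distribution $\tilde\nu$ with $H^2(\nu,\tilde\nu)\le6\bar h$ and $\mathbb E_{\tilde\nu}\exp(\xi)\le\exp(-\bar h/4)$.*

**Lemma 2.2.** *Let $\mu,\nu$ be product distributions on $X$. Suppose a tree acquires feature $t$ with probability $\theta_t$ under $\mu$. Then its leaf distributions under $\mu$ and $\nu$ have total variation distance at most $3\big(\sum_t\theta_tH^2(\mu_t,\nu_t)\big)^{1/2}$.*

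An allowed distribution satisfies (1) only on average. The next lemma moves it into $U_i$. The change needed at each feature is bounded by the reduction in spread available from probing that feature.

**Lemma 2.3.** *Fix a state, an example $i$, and a distribution $\nu$ allowed for $i$. There are numbers $h_t\ge0$, $t\in M$, with the following properties.*

*(a) For each $t\in M$ one can compute in polynomial time an array satisfying (3), with $z_t+1$ in place of $z_t$, such that $\mathbb E_\nu\Psi_i'\le\mathbb E_\nu\Psi_i-h_t/2$.*

*(b) There is a product distribution $\tilde\nu$, equal to $\nu$ outside $M$, with $H^2(\nu_t,\tilde\nu_t)\le24h_t$ for $t\in M$ and $\Pr_{\tilde\nu}[q\notin U_i]\le\eta/2$.*

**Proof.** Define

$$h_t(k)=\min_{a\in V_t}\mathbb E_\nu\,\rho\big(\lambda_k(\phi_{it}(q_t)-\phi_{it}(a))\big).$$

Then $h_t(k+1)\le h_t(k)\le4h_t(k+1)$. Let $k^*$ be the largest $k\le J$ with $\sum_{t\in M}h_t(k)\ge16K$, or $0$ if there is none. Put $h_t=h_t(k^*)$, and let $a_t$ attain this minimum. If $k^*<J$, then

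$$\sum_th_t\le4\sum_th_t(k^*+1)<\Gamma. \tag{6}$$

(a) For each $k>k^*$, move the mass $\gamma_k$ to $\gamma_{k^*}$. For every $t'\in M$ and $a\in V_{t'}$, also move $\gamma_{kt'a}$ to $\gamma_{k^*t'a_{t'}}$. This preserves (3). The first term of the spread falls by at least $\Gamma\gamma_k$. By (6), the moved entries now contribute at most $\Gamma\gamma_k$ in expectation. So $\mathbb E_\nu\Psi_i$ does not increase.

All mass is now at scales $k\le k^*$. Each unit of mass in an entry $\gamma_{kta}$ therefore contributes at least $h_t$ to $\mathbb E_\nu\Psi_i$. The entries of feature $t$ have total mass $1-z_t/2>1/2$. Delete mass $1/2$ from them in a fixed order.

(b) Let $\xi_t=\lambda_{k^*}(\phi_{it}-\mathbb E_\nu\phi_{it})$ and $\bar h_t=\mathbb E_\nu\rho(\xi_t)$. Choosing $a\sim\nu_t$ in the definition of $h_t$ and applying (5) gives $h_t\le4\bar h_t$. Writing $\xi_t$ as $\lambda_{k^*}(\phi_{it}-\phi_{it}(a_t))$ minus its mean, (5) and Jensen's inequality give $\bar h_t\le4h_t$.

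Apply Lemma 2.1 to each $t\in M$. The resulting $\tilde\nu_t$ satisfy the Hellinger bound. If $q\notin U_i$, then by integrality its score exceeds the mean score under $\nu$ by at least $1$. Markov's inequality gives

$$\Pr_{\tilde\nu}[q\notin U_i]\le\Pr_{\tilde\nu}\Big[\sum_{t\in M}\xi_t\ge\lambda_{k^*}\Big]\le\exp\Big(-\lambda_{k^*}-\frac1{16}\sum_{t\in M}h_t\Big).$$

By the choice of $k^*$, either $\sum_th_t\ge16K$ or $\lambda_{k^*}=K$. The right side is thus at most $\exp(-K)\le\eta/2$. ∎

We next show that a belief with no good move yields a lower bound for every forest.

**Lemma 2.4.** *Given a state and a belief $b$, one can in polynomial time either find a move with $R(\text{move};b)<1/T$ or conclude that $\pi$ is a certificate.*

**Proof.** We build one probe for each $t\in M$ with $c(t)\le B$. Take its arrays from Lemma 2.3(a), and write $h_{it}$ for the numbers given there. If $\pi_i=0$, simply delete mass $1/2$ from feature $t$ in the fixed order. Such examples are omitted from $\pi$-averages.

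Let $s_v=\sum_i\sqrt{w_ib_{itv}}$ and $\omega_i^v=\sqrt{w_ib_{itv}}/s_v$, with $\omega^v$ uniform if $s_v=0$. Choose integers $n_i^v\in(2nT\omega_i^v,\ 2nT\omega_i^v+2]$, and let $w^v$ be proportional to $(n_i^v)_i$. Then $w^v$ is positive and $w_i^v\ge\omega_i^v/(1+1/T)$. Hence

$$\mathbb E_b\,\frac{w_i}{w_i^{q_t}}=\sum_{i,v}\frac{b_{itv}w_i}{w^v_i}\le\Big(1+\frac1T\Big)\sum_vs_v^2 .$$

Define $\mu_t(v)=s_v^2/\sum_{v'}s_{v'}^2$ and $A_t=\sum_i\pi_iH^2(\mu_t,\nu^i_t)$. By Cauchy–Schwarz,

$$\sum_vs_v^2=\Big(\sum_vs_v\sqrt{\mu_t(v)}\Big)^2=\Big(\sum_i\sqrt{w_i\pi_i}\,\big(1-H^2(\mu_t,\nu_t^i)\big)\Big)^2\le1-A_t .$$

The probe therefore has risk at most $\kappa c(t)-A_t+\frac1T-\frac12\sum_i\pi_ih_{it}$.

Evaluate the risks of these probes and of all votes, and return a move with risk below $1/T$ if there is one. Otherwise

$$A_t+\tfrac12\sum_i\pi_ih_{it}\le\kappa c(t)\qquad(t\in M,\ c(t)\le B), \tag{7}$$

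$$\sum_i\pi_iL_i(y)\ge\pi\cdot e+2\eta\qquad(y\in Y). \tag{8}$$

We show that (7) and (8) imply (2). Extend the $\mu_t$ to a product distribution $\mu$, using the observed value on closed features and any value on open features costing more than $B$. Let $\tilde\nu^i$ come from Lemma 2.3(b). For each open feature with $c(t)\le B$, the triangle inequality and (7) give

$$\sum_i\pi_iH^2(\mu_t,\tilde\nu_t^i)\le2A_t+48\sum_i\pi_ih_{it}\le96\kappa c(t).$$

For a closed feature the left side is zero.

Let $D$ be any tree of max-cost at most $B$. It never acquires a feature costing more than $B$, and its acquisition probabilities under $\mu$ satisfy $\sum_t\theta_tc(t)\le B$. By Lemma 2.2 and Jensen's inequality, the $\pi$-average total variation distance between its leaf distributions under $\mu$ and $\tilde\nu^i$ is at most $3\sqrt{96\kappa B}\le\eta/2$. Thus any forest $f$ of max-cost at most $B$ satisfies

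$$\sum_i\pi_i\,\mathrm{err}_i(f)\ \ge\ \sum_i\pi_i\,\mathbb E_{D\sim f,\,q\sim\tilde\nu^i}L_i(D(q))-\frac\eta2\ \ge\ \mathbb E_{D\sim f,\,q\sim\mu}\sum_i\pi_iL_i(D(q))-\eta .$$

The first inequality uses $\Pr_{\tilde\nu^i}[q\notin U_i]\le\eta/2$. By (8), the last expression is at least $\pi\cdot e+\eta$. ∎

**Lemma 2.5.** *Step 2(b) of MinimaxTree can be carried out in polynomial time, throughout the run.*

**Proof.** We use the ellipsoid method in the manner of Papadimitriou and Roughgarden (2008). Given a separation oracle whose inequalities have a known bound on their bit length, the method takes polynomial time and either finds a feasible point or collects an infeasible list of the oracle's inequalities (Grötschel et al., 1988, Chapter 6).

At a fixed state, the moves that Lemma 2.4 can return form a finite family. Their bit length is polynomial in the size of the input and the state, independently of $b$. Search for a belief with $R(\text{move};b)\ge1/T$ for every move in this family. As the oracle, first check the explicit constraints on beliefs and then apply Lemma 2.4. Stop if it gives a certificate.

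Otherwise we obtain polynomially many moves such that every belief gives one of them risk below $1/T$. By linear programming duality, some distribution $p$ on these moves has risk below $1/T$ against every belief, and an explicit linear program finds it.

All risks are bounded in absolute value by a polynomial in $n,m,W,T$. We may therefore round $p$ to a dyadic distribution of fixed polynomial precision while keeping its risk at most $2/T$. The array entries of a returned move are integer combinations of current entries and $1/2$. So each round adds only a fixed polynomial number of bits to the state, and there are at most $T$ rounds. ∎

We can now prove the main result.

**Theorem 2.6.** *MinimaxTree runs in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. On every test point its acquisition cost is*

$$O\big(B\,\eta^{-4}\log(nmW/\delta)\big).$$

*It returns a vote $\bar u$ or a valid certificate. For every $i$ and every $q\in U_i$, the probability that it returns a vote with $L_i(\bar u)>e_i+3\eta$ is at most $\delta$. If some forest of max-cost at most $B$ has $\mathrm{err}_i\le e_i$ for all $i$, it always returns a vote.*

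**Proof.** Lemmas 2.4 and 2.5 give the running time and the validity of certificates. The last statement follows from (2). The cost is at most $16Q/\kappa=O(B\Lambda/\eta^3)$, and $\Lambda=O(\eta^{-1}\log(nmW/\delta))$.

Fix $i$ and $q\in U_i$, and consider the run without the cost cap. The point mass at $(i,q)$ is a belief in every round. So step 2(a) never applies, and each chosen $p$ has expected risk at most $2/T$ at $(i,q)$.

Let $S=\sum_tc(t)z_t$. Let $\alpha_\tau$ be the conditional expectation of $w_i^{\rm old}/w_i^{\rm new}-1$ in round $\tau$. Step 2(c) changes $S$, $u$ and $\Psi_i(q)$ by exactly their $p$-expected increments. Step 2(e) can only lower $\Psi_i(q)$. The spread is always nonnegative and starts at no more than $\Gamma J+1$, because $\lambda_JmW\le1$. Summing the risks, we have after every round

$$\kappa S+\sum_\tau\alpha_\tau+\sum_yu_y\big(L_i(y)-e_i-2\eta\big)\le\Gamma J+3. \tag{9}$$

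The process $(nw_i)^{-1}\exp(-\sum_\tau\alpha_\tau)$ starts at $1$. It is a nonnegative supermartingale, since $1+\alpha\le\exp(\alpha)$. By the maximal inequality, it stays at most $2/\delta$ with probability at least $1-\delta/2$. As $w_i\le1$, on this event $\sum_\tau\alpha_\tau\ge-\ln(2n/\delta)$ at all times. Then (9) gives

$$\kappa S+\sum_yu_y\big(L_i(y)-e_i-2\eta\big)\le\Lambda. \tag{10}$$

If the run reaches step 3, then $\sum_yu_y\ge\Lambda/\eta$, and (10) yields $L_i(\bar u)\le e_i+3\eta$.

It remains to show that the cap is not exceeded. Since $e_i+2\eta\le2$ and $\sum_yu_y<Q+1$, inequality (10) gives $\kappa S\le5Q$. Features acquired in step 2(e) have $z_t\ge1$, so together they cost at most $S$.

Let $S'$ be the total cost of the probes drawn in step 2(d), counting repetitions. Each costs at most $B$, and $\exp(s)\le1+2s$ on $[0,1]$. Hence $\exp((S'-2S)/B)$ is a supermartingale. With probability at least $1-\delta/2$, we have $S'\le2S+B\ln(2/\delta)$ at all times. When both events hold, the total cost is at most $3S+B\Lambda\le16Q/\kappa$, and the capped and uncapped runs agree. ∎

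**Corollary 2.7.** *Take the 0–1 loss, and suppose neighborhoods with different labels are disjoint. Let $B^*$ be the least max-cost of a forest with $\mathrm{err}_i\le1/3$ for all $i$. Without knowing $B^*$, one can evaluate in polynomial time a forest with $\mathrm{err}_i\le\delta$ for all $i$ and max-cost*

$$O\big(B^*\log(nmW/\delta)\big).$$

**Proof.** If $B^*=0$, all labels coincide and no feature is needed. Otherwise $B^*$ is a sum of feature costs, so it lies in $[c(t),mc(t)]$ for some $t$.

Set $e_i=1/3$ and $\eta=1/20$. Try as budgets, in increasing order, the powers of two in $\bigcup_t[c(t),2mc(t)]$. There are at most $2m^2$ of them. Give each run failure probability $\delta/(2m^2)$, and predict the plurality label of the first vote returned.

No certificate exists once $B\ge B^*$, so the budgets tried sum to at most $4B^*$. For $q\in U_i$, with probability at least $1-\delta$ the returned vote gives wrong labels total weight at most $\frac13+\frac3{20}<\frac12$. ∎

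### 2.3 Bounding the Test Error

Now let examples be drawn independently from an unknown distribution $\mathcal P$, with arbitrary label noise. Fix an integer $r\ge0$ and a distance $d(q,x)=\sum_td_t(q_t,x_t)$, where $d_t$ takes values in $\{0,\dots,W\}$ and $d_t(v,v)=0$. Put $U(x)=\{q:d(q,x)\le r\}$ and $U_i=U(x_i)$. The benchmark is

$$\mathrm{OPT}_r(B)=\inf_f\ \mathbb E_{x,y}\max_{q\in U(x)}\mathbb E_{D\sim f}L(y,D(q))\quad\text{s.t.}\quad \mathbb E_x\max_{q\in U(x)}\mathbb E_{D\sim f}C(D,q)\le B. \tag{11}$$

For $r=0$ this is the average-budget problem posed by Nan et al. (2015).

**Theorem 2.8.** *Let $1/\epsilon\ge2$ be an integer. Suppose some $N$ subsets of $X$, each of diameter at most $r$, together have probability at least $1-\epsilon$. They need not be known. With $n\ge N|Y|/\epsilon^2$ training examples and $2n/\epsilon^4$ unlabeled validation points, RobustRF runs in polynomial time. Its forest has*

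$$\text{expected test loss}\le\mathrm{OPT}_r(B)+10\epsilon,\qquad \text{max-cost}=O\big(B\,\epsilon^{-5}\log(nmW/\epsilon)\big).$$

*The expectation includes the training and validation data.*

**Proof.** The cost bound follows from Theorem 2.6. Each iteration solves a convex quadratic program. Its constraints have polynomial bit length because $\hat e$ is rounded.

*The targets are small.* Fix a feasible $f$ in (11), with objective value $\ell$. Stop each of its trees before its cost exceeds $B/\epsilon$. By Markov's inequality this raises the objective by at most $\epsilon$. Let $e_i^*$ be $\mathrm{err}_i$ of the truncated forest. By (2), $e^*$ always belongs to $\mathcal C$. Thus $\Phi(e)\le\Phi(e^*)$ in every iteration, and

$$\mathbb E\,\frac1n\sum_i\hat e_i\le\mathbb E\,\frac1n\sum_ie_i^*+2\epsilon\le\ell+3\epsilon. \tag{12}$$

*Certificates are rare.* Suppose a certificate changes the minimizer from $e$ to $e'$. Then $\|e'-e\|_2\ge\pi\cdot(e'-e)\ge\epsilon$. Since $e'$ was feasible before the change, strong convexity gives $\Phi(e')\ge\Phi(e)+\epsilon^3/n$. As $0\le\Phi\le2$, at most $2n/\epsilon^3$ iterations return a certificate. Each validation point is independent of the targets used on it. So the returned targets produce a certificate on a fresh point with probability at most $\epsilon$. This is the standard online-to-batch conversion.

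*The targets bound the test loss.* Make the $N$ subsets disjoint, and split each by label to obtain at most $N|Y|$ groups. Let $n_G$ be the number of training examples in group $G$. Let $\bar e_G$ be their mean target, or $1$ if $n_G=0$.

A test example in $G$ lies in $U_i$ and has label $y_i$ for every training example $i$ in $G$. By Theorem 2.6, its expected loss is at most $\bar e_G+4\epsilon$ plus its probability of a certificate. Moreover,

$$\sum_G\mathcal P(G)\,\bar e_G\le\frac1n\sum_i\hat e_i+\sum_G\Big|\mathcal P(G)-\frac{n_G}n\Big| .$$

The last sum has expectation at most $\sum_G\sqrt{\mathcal P(G)/n}\le\sqrt{N|Y|/n}\le\epsilon$. Certificates and points outside the groups each add at most $\epsilon$. Together with (12), the expected test loss is at most $\ell+10\epsilon$. ∎

Some restriction on $\mathcal P$ is to be expected. The unrestricted problem includes learning juntas, which is hard under lattice assumptions (Vardi, 2026).

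### 2.4 Discussions of the Algorithm

**Forests against trees.** Take $x_1=0^m$ and $x_2=1^m$ with different labels, unit costs and Hamming radius $m/3$. An adversary who alternates its answers remains consistent with both neighborhoods for $2m/3$ queries. Every correct tree therefore has max-cost above $2m/3$. A uniformly random stump has error $1/3$, so $B^*=1$, and our forest costs $O(\log(m/\delta))$. The example also shows why the test point must be independent of the tree drawn.

If the first feature is made slightly cheaper, every greedy tree of Nan et al. that sees both classes splits on that feature alone. Changing one bit of the test point then reverses all of these trees.

**The role of the spread.** Take the same two examples with $m$ odd and radius $(m-1)/2$. The product distributions with means $\frac12\mp\frac1{2m}$ are allowed, and each feature separates them by squared Hellinger distance $O(m^{-2})$. An analysis using only the weights $w$ would charge order $m^2$ probes, although reading everything costs $m$. The spread credits the progress made by exhausting the uncertain features.

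**Necessity of the logarithm.** We use the standard reduction from set cover. Give each set a binary feature of unit cost. Give each element its incidence vector and label $1$, add the zero vector with label $0$, and take $U_i=\{x_i\}$. Then $B^*$ is at most the size of a minimum cover.

For $\delta=1/(3n)$, a tree drawn from the forest is correct on all examples with probability at least $2/3$. Its path on the zero vector is then a cover. Set cover is NP-hard to approximate within $(1-\alpha)\ln n$ for every fixed $\alpha>0$ (Dinur and Steurer, 2014). So for this $\delta$, the factor in Corollary 2.7 cannot be $o(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Real-valued features.** For $\ell_p$ balls of radius $r>0$ and an integer $1/\alpha$, set $r_i=m/\alpha$, $W=r_i+1$ and

$$\phi_{it}(v)=\min\{W,\lfloor r_i\,|v-x_{it}|^p/r^p\rfloor\}.$$

Then $U_i$ lies between the balls of radii $r$ and $(1+\alpha)^{1/p}r$. Each feature reduces to $O(nW)$ intervals. The running time is polynomial in $1/\alpha$, and the cost factor grows only with $\log(1/\alpha)$.

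## 3 Conclusion and Future Work

Randomized minimax splits approximate the cheapest forest that is accurate on additive neighborhoods of the training examples, within a logarithmic factor and with no loss in radius. They also give test-error guarantees against an average-budget benchmark.

The results are theoretical. The constants are large, and each path is computed at prediction time by linear programming. We do not know whether the logarithmic factor is necessary for constant $\delta$, whether the dependence on $W$ can be removed, or whether a comparable guarantee holds for a vote of explicitly stored small trees.

## Appendix

**Proof of Lemma 2.1.** If $\bar h>1$, let $\tilde\nu$ be a point mass at a minimizer of $\xi$. Since $\xi$ has mean zero, $\min\xi\le-\frac12\mathbb E_\nu|\xi|\le-\bar h/2$. Also $H^2\le1$, so both claims hold.

Suppose $\bar h\le1$, and let $g(s)=\max\{1-2s,0\}$. For all real $s$,

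$$g(s)(\exp(s)-1)\le s-\rho(s),\qquad 1-2s\le g(s)\le1-2s+3\rho(s),\qquad \big(\sqrt{g(s)}-1\big)^2\le6\rho(s).$$

We check these in order.

1. For $s<\frac12$, the bound $\exp(s)-1\le s/(1-s)$ makes the left side at most $s-s^2/(1-s)\le s-\rho(s)$. For $s\ge\frac12$ the left side is $0$ and $\rho(s)\le s$.
2. Only $s>\frac12$ needs checking, and there $(2s-1)(1+s)\le3s^2$.
3. For $s\le\frac12$ the left side equals $4s^2/(1+\sqrt{g(s)})^2$. This is at most $4\rho(s)$ if $s<0$, and at most $4s^2\le6\rho(s)$ if $0\le s\le\frac12$. For $s>\frac12$ it equals $1=6\rho(\frac12)\le6\rho(s)$.

By the second inequality, $Z=\mathbb E_\nu g(\xi)$ lies in $[1,4]$. Set $\tilde\nu=g(\xi)\nu/Z$. The first inequality gives

$$\mathbb E_{\tilde\nu}\exp(\xi)\le1-\bar h/Z\le\exp(-\bar h/4).$$

Let $\beta=\mathbb E_\nu\sqrt{g(\xi)/Z}=1-H^2(\nu,\tilde\nu)$. The third inequality gives

$$6\bar h\ge\mathbb E_\nu\big(\sqrt{g(\xi)}-1\big)^2=Z-2\beta\sqrt Z+1\ge1-\beta^2\ge H^2(\nu,\tilde\nu).\qquad∎$$

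**Proof of Lemma 2.2.** Refine the tree so that each node branches on the full value of its feature and no feature repeats on a path. This leaves every $\theta_t$ unchanged and cannot decrease the total variation distance. Let $\mu(\sigma)$ and $\nu(\sigma)$ be the probabilities of reaching node $\sigma$, and put $\Delta=\sum_t\theta_tH^2(\mu_t,\nu_t)$.

Cut each path at its first node with $\nu(\sigma)>4\mu(\sigma)$. Let $F$ be the set of these nodes and $D'$ the resulting tree. If an internal node $\sigma$ acquires feature $t(\sigma)$, then the sum of $\sqrt{\mu\nu}$ over its children equals $\sqrt{\mu(\sigma)\nu(\sigma)}\,\big(1-H^2(\mu_{t(\sigma)},\nu_{t(\sigma)})\big)$. Telescoping gives

$$1-\sum_{\sigma\text{ leaf of }D'}\sqrt{\mu(\sigma)\nu(\sigma)}=\sum_{\sigma\text{ internal in }D'}\sqrt{\mu(\sigma)\nu(\sigma)}\,H^2(\mu_{t(\sigma)},\nu_{t(\sigma)})\le2\Delta .$$

So the leaf distributions of $D'$ have total variation distance $d'\le2\sqrt\Delta$. Also $3\mu(F)\le\nu(F)-\mu(F)\le d'$. The total variation distance for the full tree is therefore

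$$\sum_{\sigma\text{ leaf}}\max\{\mu(\sigma)-\nu(\sigma),0\}\le d'+\mu(F)\le\tfrac43d'\le3\sqrt\Delta.\qquad∎$$
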